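# Cooling the Radius in Noisy Population Protocols

Claude

*Autonomous unpublished manuscript*

### Near-Optimal Localisation Time under Distance-Dependent Errors

**Abstract.** We study how long $n$ anonymous agents, interacting in uniformly random pairs, need to agree on a coordinate system when communication and displacement errors grow with distance. Our main model has evenly spread agents, a sufficiently large constant number of independent readings per interaction, and Gaussian errors whose variance at distance $d$ is within a constant factor of $(1+d)^\alpha$. First, we give a protocol that gradually shrinks the set of partners it trusts, and bound its mean-square error for every geometry and all pair variances. Second, for $\alpha>3$ on the line, we give a protocol that relays coordinates from one end of the population. Both protocols are oblivious to $n$, transmit only labels, and store a counter and $O(1)$ real numbers. Third, we prove lower bounds for arbitrary protocols, even with identifiers, unlimited memory and exact communication. On the line, the parallel time needed to reach a small root-mean-square error $\varepsilon$ for every pair is therefore $n^{\theta}/\varepsilon^2$ up to polylogarithmic factors. Here $\theta$ equals $\alpha$, $1$, $\alpha-1$ and $2$ on the ranges $(0,1]$, $[1,2]$, $[2,3]$ and $[3,\infty)$, respectively. The earlier locally cooled signed update needs time $\Omega(n^\alpha/\varepsilon^2)$. In dimension $D\ge2$ with $\alpha\le2D$, the optimal exponent is $\min\{\alpha/D,1\}$.

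## 1 Introduction

In a population protocol, indistinguishable agents with little memory compute through pairwise encounters [1]. In the spatial version of the model, the agents occupy fixed positions and an encounter also reveals geometric information [2]. The *localisation* task is to compute coordinates that agree with the true positions up to a common change of frame.

At each step the scheduler picks an ordered pair, the *initiator* and the *responder*, uniformly at random. One unit of *parallel time* consists of $n$ steps. With exact displacement measurements, localisation takes $O(\log n)$ parallel time [2]. We ask what replaces this bound when errors increase with distance.

### 1.1 Local cooling and distance-dependent noise

Persistent noise prevents plain averaging from settling [3]. Gąsieniec, Kuszner, Spirakis and Stachowiak [4] showed that gains computed from local counters repair this. Their *Signed-Update* protocol localises a population on the line with probability 1, even when communication and measurement errors both depend on distance. Their rates concern a fixed population, with constants governed by the largest and the average pair variance. They leave guarantees uniform in the population size open.

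Distance matters most through this dependence on $n$. On a line with unit spacing and variance $d^\alpha$, the average variance has order $n^\alpha$. Neighbours measure each other with constant error, but meet only once in about $n$ units of time. A good protocol must balance frequent poor measurements against rare accurate ones.

### 1.2 Relative measurements and electrical networks

For a fixed set of relative measurements, the variance of the best linear estimator is an effective resistance. Barooah and Hespanha developed this connection and its scaling laws [5, 6]. The exponents in our time bounds are those that a resistance calculation suggests, and the threshold $\alpha=2D$ is familiar from long-range networks [7]. The difficulty is to attain these bounds *within the time needed to collect the measurements*, without storing them and without reliable communication.

Gossip algorithms for relative localisation converge to the least-squares solution of a fixed measurement vector [8], and measurements of unknown quality can be reweighted iteratively [9]. For averaging on a given graph, Tsianos and Rabbat use a hierarchy of scales [10], and Noorshams and Wainwright obtain time nearly proportional to the diameter over noisy links [11]. These methods rely on persistent links or routes, which our agents do not have.

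### 1.3 From cooling the gain to cooling the radius

Our first protocol begins by listening to everybody and then repeatedly halves the variance it is prepared to trust. Long links fix the large-scale shape, because their errors are averaged over many agents. Short links then remove the remaining individual errors. This coarse-to-fine order is borrowed from cascadic multigrid [12].

When noise grows very steeply, long links are too poor even for the large-scale shape. Our second protocol then passes coordinates along the line in one direction. It combines the known advantage of directed over diffusive motion [13] with averaging of iterates [8, 14].

Both protocols need a rough indication of the quality of an encounter. We obtain it by repeating the reading of [4] a constant number of times. Repetition changes the lower bounds only by a constant factor.

### 1.4 Contributions

Section 2.1 defines the *power-law instances* referred to below. The notation $\widetilde\Theta$ hides factors polylogarithmic in $n/\varepsilon$.

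1. **Localisation by radius cooling (Section 3).** The protocol *Sweep* knows neither $n$ nor the noise law. For every geometry its outputs converge with probability 1. After a start-up time, its mean-square error is bounded explicitly in terms of the sorted pair variances (Theorem 3.1). On power-law instances with $D<\alpha\le2D$, the bound decays like $T^{-\alpha/D}$ until time about $n$, faster than the usual $1/T$ (Corollary 3.3).

2. **Steep noise on the line (Section 4).** On power-law instances with $\alpha>3$, the protocol *Relay* has mean-square error $O(n^2/T)$ once $T\ge Cn^2\ln^4n$ (Theorem 4.1). It knows the constants of the noise law, but not $n$.

3. **The optimal localisation time (Section 5).** Matching lower bounds hold for all protocols (Theorems 5.1 and 5.2). For power-law instances on the line with unit noise scale, the time to reach a small RMS error $\varepsilon$ is as follows. Signed-Update needs time $\Omega(n^\alpha/\varepsilon^2)$ in every column (Observation 5.3).

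| $0<\alpha\le1$ | $1\le\alpha\le2$ | $2\le\alpha\le3$ | $\alpha\ge3$ |
|:-:|:-:|:-:|:-:|
| $\widetilde\Theta(n^{\alpha}/\varepsilon^2)$ | $\widetilde\Theta(n/\varepsilon^2)$ | $\widetilde\Theta(n^{\alpha-1}/\varepsilon^2)$ | $\widetilde\Theta(n^{2}/\varepsilon^2)$ |

### 1.5 Organisation

Section 2 sets out the model and the tools shared by the two protocols. Sections 3 and 4 give the upper bounds, Section 5 proves their optimality, and Section 6 lists open questions. The longer proofs are in Appendices A–D.

## 2 Model and probabilistic preliminaries

There are $n\ge3$ agents at distinct positions $p_i\in\mathbb R^D$, with $D$ fixed. Write $d_{ir}=|p_i-p_r|$. Agent $i$ holds a label $x_i$, an output $o_i$ initially equal to its label, and a counter $c_i$ of its initiations, initially zero.

The *translation error* of agent $i$ is $y_i=x_i-p_i$. The initial spread is $\Delta=\max_{i,j}|y_i(0)-y_j(0)|$. We measure accuracy after $\lfloor nT\rfloor$ interactions by
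$$
\mathcal E(T)=\max_{i,j}\ \mathbb E\,\big|(o_i-o_j)-(p_i-p_j)\big|^2 .
$$
A protocol *stabilises* if, with probability 1, all $o_i-p_i$ converge to a common finite limit.

### 2.1 Readings and power-law instances

In the *Gaussian model*, an interaction $(i,r)$ gives the initiator $h$ independent readings of the form
$$
(x_r+\zeta,\quad p_r-p_i+\chi).
$$
The errors $\zeta$ and $\chi$ are fresh, independent, centred isotropic Gaussians whose variances depend on the pair. Put $q_{ir}=\mathbb E|\zeta-\chi|^2>0$, with extreme values $q_{\min}$ and $q_{\max}$. The joint model of [4] has $D=h=1$.

Subtracting the second entry and $x_i$ from the first gives the *discrepancy* $y_r-y_i+\zeta-\chi$. From six discrepancies the initiator computes
$$
\delta=\frac16\sum_{l=1}^6\delta^{(l)}=y_r-y_i+\eta,\qquad
\hat q=\frac15\sum_{l=1}^6|\delta^{(l)}-\delta|^2 .
$$
Given the pair, $(\eta,\hat q)$ is a fresh sample from a law depending only on that pair. Its two components are independent, and
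$$
\mathbb E\eta=0,\qquad \mathbb E|\eta|^2\le q_{ir},\qquad
\mathbb P(\hat q\le2q_{ir})\ge\tfrac12,\qquad \mathbb E(q_{ir}/\hat q)^2\le9. \tag{1}
$$
Indeed, $k\hat q/q_{ir}$ is chi-squared with $k=5D$ degrees of freedom. The third bound is Markov's inequality, and the last expectation equals $k^2/((k-2)(k-4))\le25/3$.

We call these properties of $(\eta,\hat q)$ *assumption* (1). Theorem 3.1 needs nothing else, so it also covers non-Gaussian errors accompanied by a suitable quality indicator.

Fix $\alpha>0$ and $K\ge1$, and let $n^{-K}\le\sigma\le1$. A *power-law instance* is an instance of the Gaussian model with $|x_i(0)|\le n^K$ and the following properties.

- **(P1)** For every $i$ and $1\le m\le n-1$, at least $m$ other agents lie within distance $Km^{1/D}$ of agent $i$. If $D=1$, consecutive agents are between $1/K$ and $K$ apart.
- **(P2)** For all $i\ne r$, we have $K^{-1}\sigma^2(1+d_{ir})^\alpha\le q_{ir}\le K\sigma^2(1+d_{ir})^\alpha$.

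For such instances, constants $c,C>0$ may depend on $D,\alpha,K,h$, but not on $n,T,\sigma$. Our rates are expressed through
$$
\varphi(T)=
\begin{cases}
n^{\alpha/D}/T, & \alpha\le D,\\
(n/T)^{\alpha/D}+n/T, & \alpha>D\ge2,\\
(n/T)^{\alpha}+n/T+n^{\min\{\alpha,3\}-1}/T, & \alpha>D=1.
\end{cases}
$$

### 2.2 Local counters, stages, and weights

Each agent uses its own counter to divide time into epochs $e=1,2,\dots$. Epoch $e$ consists of *stages* of $3N_e$ initiations, where $N_e$ is increasing. During a stage the agent keeps its label fixed and takes samples in the middle $N_e$ initiations only. It updates its label at the end of the stage and its output at the end of the epoch.

Let $k_e$ be the total length of epochs $1,\dots,e$, and put
$$
A_e=\{\,|c_i(t)-t/n|<N_e/2\ \text{ for all $i$ and all } t\le2nk_e\,\}.
$$

**Lemma 2.1 (Synchronisation).**

1. $\mathbb P(A_e^c)\le2n\exp(-N_e^2/(20k_e))$.
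2. Condition on an initiator sequence in $A_e$. Every sample in epoch $e$ reads the label that the responder holds in the same stage. The responders and errors of these samples are independent across samples and independent of the labels with which the epoch starts.
3. If $k_e+N_e\le T<k_{e+1}+N_{e+1}$, then on $A_e\cap A_{e+1}$ every output at time $T$ comes from epoch $e$ or $e+1$.

Consider a stage in which agent $i$ takes $N$ samples with responders $r_t$ and weights $\omega_t\in[0,1]$. The samples are identically distributed, and $\omega_t$ is independent of $\eta_t$ given $r_t$. With $W=\sum_t\omega_t$, the basic update is
$$
x_i^+=x_i+\frac{\sum_t\omega_t\delta_t}{1+W}. \tag{2}
$$
In translation errors this is $y^+=Py+\xi$, where $P$ is a random stochastic matrix with independent rows:
$$
P(i,i)=\frac1{1+W},\qquad
P(i,r)=\frac{\sum_{t:r_t=r}\omega_t}{1+W},\qquad
\xi_i=\frac{\sum_t\omega_t\eta_t}{1+W}.
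$$

Our weights are built from $\beta/(\beta+\hat q)$, where $\beta>0$ is the trusted variance. Since $(\beta+q)/(\beta+\hat q)\le\max\{1,q/\hat q\}$, assumption (1) gives, for a pair of variance $q$,
$$
\mathbb E\,\frac{\beta}{\beta+\hat q}\ge\frac14\cdot\frac{\beta}{\beta+q},\qquad
\mathbb E\Big(\frac{\beta}{\beta+\hat q}\Big)^2\le10\Big(\frac{\beta}{\beta+q}\Big)^2. \tag{3}
$$

### 2.3 Stochastic tools

**Lemma 2.2 (One stage).** Let $\mu=N\,\mathbb E\omega_1>0$ for agent $i$, and let $\lambda=N/(n-1)$. Then

1. $\mathbb EP(i,i)\le8/\mu$, and $\mathbb EP(i,r)\le8\lambda\,\mathbb E[\omega_1\mid r_1=r]/\mu$ for $r\ne i$;
2. $\mathbb E\sum_rP(i,r)^2\le(128+64\lambda)/\mu$;
3. $\mathbb E|\xi_i|^2\le64N\,\mathbb E[\omega_1^2q_{ir_1}]/\mu^2$.

The next bound controls rare failures in both of our protocols.

**Lemma 2.3 (Envelope).** Condition on the pair schedule and all weights. The diameter of the set of all values of $x_i-p_i$ and $o_i-p_i$ held during the first $t$ interactions has $L^2$ norm at most $\Delta+t\sqrt{q_{\max}}$.

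The three lemmas are proved in Appendix A.

## 3 Localisation by radius cooling

This section treats arbitrary geometries and pair variances, and then specialises to power laws.

### 3.1 Protocol and convergence

In epoch $e$, the protocol *Sweep* sets $N_e=2^e$ and $J=e^2$, and proceeds as follows.

1. Run $J$ stages of update (2) with all weights equal to 1.
2. For $\beta=2^J,2^{J-1},\dots,2^{-J}$, run one stage of (2) with weights $\beta/(\beta+\hat q)$.
3. Copy the label to the output.

Let $Q(m)$ be the least number such that every agent $i$ has at least $m$ partners $r$ with $q_{ir}\le Q(m)$. Define
$$
\Psi(m_0)=\frac{Q(m_0)}{m_0}+\max_{m_0\le m\le n-1}\frac{Q(m)}{m^2},\qquad
\Gamma=n(1+\Delta)(1+q_{\max})(1+1/q_{\min}).
$$

**Theorem 3.1 (Radius cooling in an arbitrary geometry).** Under assumption (1), Sweep stabilises. There is an absolute constant $C$ such that, for every $T\ge\exp(C\sqrt{\ln\Gamma})$ and every integer $m_0$ with $Cn\ln^2T/T\le m_0\le n-1$,
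$$
\mathcal E(T)\le C\,\frac{n\ln^4T}{T}\,\Psi(m_0).
$$

The first term of $\Psi$ corresponds to the error an agent would make if its $m_0$ best partners knew their positions exactly. The second is the cost of making these partners agree with everyone else. Its denominator is $m^2$ because at that scale each agent averages over $m$ partners, and later stages average over $m$ such agents.

To make this precise, define the effective number of trusted partners by
$$
m_i(\beta)=\sum_{r\ne i}\frac{\beta}{\beta+q_{ir}},\qquad m(\beta)=\min_im_i(\beta).
$$
A stage with unit weights is assigned $\beta=\infty$ and $m(\infty)=n-1$.

**Lemma 3.2 (Sweep one-stage estimate).** There is an absolute constant $C_0$ such that a synchronised stage with parameter $\beta$ and $N$ samples satisfies, for every fixed probability row vector $\pi$,
$$
\mathbb E\|\pi P\|_2^2\le\frac{C_0}{m(\beta)}+\frac{C_0\,n}{Nm(\beta)}\|\pi\|_2^2,
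\qquad
\max_i\mathbb E|\xi_i|^2\le\frac{C_0\,n\min\{\beta,q_{\max}\}}{Nm(\beta)}.
$$

Both results are proved in Appendix B. We trace an agent's final label backwards through the epoch. By the first inequality, its dependence on earlier labels spreads as fast as the trusted set grows. This holds even when an agent meets only a small fraction of its trusted partners.

### 3.2 Rates

**Corollary 3.3 (Power-law rate).** Let $\alpha\le\max\{3,2D\}$ and $h\ge6$. On every power-law instance, Sweep satisfies
$$
\mathcal E(T)\le C\sigma^2\varphi(T)\ln^CT\qquad\text{for all }T\ge\exp(C\sqrt{\ln n}).
$$

*Proof.* We have $Q(m)\le C\sigma^2m^{\alpha/D}$ and $\Gamma\le n^C$. If $\alpha\le D$, take $m_0=n-1$ in Theorem 3.1. Otherwise take the least admissible $m_0$. Then $\Psi(m_0)\le C\sigma^2(m_0^{\alpha/D-1}+n^{\alpha/D-2})$, so
$$
\mathcal E(T)\le C\sigma^2\ln^CT\,\Big((n/T)^{\alpha/D}+n/T+n^{\alpha/D-1}/T\Big).
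$$
If $\alpha\le2D$, the last term is at most $n/T$. If $D=1$ and $\alpha\le3$, it is the last term of $\varphi$. ∎

## 4 Localisation under steep noise on the line

Let $D=1$ and $\alpha>3$. The term $n^{\alpha-1}/T$ above comes from the longest links, whereas a chain of short links could give $n^2/T$. Information needs time of order $n^2$ to cross such a chain once. We therefore keep many noisy copies of the coordinates in transit and average them on arrival.

### 4.1 Protocol

*Relay* uses $h=6+h'$ readings. The first six give $\delta$ and $\hat q$. The initiator guesses that the responder is on its left if the other $h'$ displacement readings have negative mean. It sets
$$
\omega^\circ=\frac{\sigma^2}{\sigma^2+\hat q},\qquad
\omega=\omega^\circ\cdot\mathbf 1\{\text{the guess is left}\}.
$$
In epoch $e$, put $S=2^e$ and $N_e=e^22^e$. The protocol has a threshold $\kappa>0$ and proceeds as follows.

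1. Run one stage without changing the label. Become an *anchor* for this epoch if $\sum\omega<\kappa\sum\omega^\circ$.
2. Run $2S$ stages. An anchor keeps its label. Any other agent applies half of the increment in (2), with weights $\omega$.
3. Output the mean of the labels obtained after the last $S$ stages.

### 4.2 Convergence and rate

**Theorem 4.1 (Relay rate).** Let $D=1$ and $\alpha>3$. There are constants $h'$ and $\kappa$, depending only on $\alpha$ and $K$, such that on every power-law instance Relay stabilises and
$$
\mathcal E(T)\le C\sigma^2n^2/T\qquad\text{for all }T\ge Cn^2\ln^4n .
$$

The proof is in Appendix C. With high probability the leftmost agent is the only anchor. The mean update is then a random walk that drifts towards the anchor and visits each agent $O(1)$ times in expectation. Random sampling of responders creates additional fluctuations, but their variance is at most the amount by which the same update reduces the squared error.

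## 5 The optimal localisation time

### 5.1 Lower bounds for all protocols

Here a protocol may be any estimator that sees the whole history of interactions. This history includes identifiers, the exact variance of every interacting pair and, on the line, the true side of every responder. Communication is exact, so all noise is measurement noise. From now on $K$ is sufficiently large in terms of $D$ and $\alpha$.

**Theorem 5.1 (Lower bound).** Let $T\ge1$ and $\rho=\max\{1,n/T\}^{1/D}$. Put $\ell=\ln n$ if $\alpha=D$ or $(D,\alpha)=(1,3)$, and $\ell=1$ otherwise. For every protocol there is a power-law instance on which
$$
\mathcal E(T)\ge c\min\{\sigma^2\varphi(T)/\ell,\ \rho^2\}.
$$

The proof, in Appendix D, uses two perturbations of a lattice. Moving one agent shows that its own measurements limit its accuracy. Stretching the line gives the collective term, which dominates $n/T$ when $\alpha>2$.

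The cap $\rho^2$ plays no role when $\sigma^2\varphi(T)\le1$. Nor does it when $\sigma^2\le n^{(2-\alpha)/D}$, that is, when errors are at most of the order of the distances measured, since then $\sigma^2\varphi(T)\le3\rho^2$. In either case Corollary 3.3 is tight up to logarithmic factors. Theorem 4.1 is tight up to a constant factor.

**Theorem 5.2 (Localisation time).** Let $\sigma=1$ and let $h$ be a sufficiently large constant. Suppose that $D=1$, or that $D\ge2$ and $\alpha\le2D$. Put
$$
\theta=
\begin{cases}
\min\{\alpha/D,1\}, & \alpha\le2D,\\
\min\{\alpha-1,2\}, & D=1,\ \alpha>2.
\end{cases}
$$
There is a constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the least $T\ge1$ at which some protocol has $\mathcal E(T)\le\varepsilon^2$ on all power-law instances is $\widetilde\Theta(n^\theta/\varepsilon^2)$. The bound is attained by Relay if $D=1$ and $\alpha>3$, and by Sweep otherwise.

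*Proof.* We always have $\varphi(T)\ge n^\theta/T$ and $\rho\ge1$. For small $\varepsilon_0$, Theorem 5.1 therefore forces $T\ge cn^\theta/(\varepsilon^2\ln n)$. Conversely, $\varphi(T)\le3n^\theta/T$ for $T\ge n^\theta$. Apply Corollary 3.3 or Theorem 4.1 with $T=C'n^\theta\varepsilon^{-2}\ln^{C'}(n/\varepsilon)$ for a large constant $C'$. ∎

### 5.2 Why cooling the gain is insufficient

The *lattice instance* consists of the $n$ points of $\mathbb Z^D$ closest to the origin, with zero initial labels, exact communication and $q_{ir}=\sigma^2(1+d_{ir})^\alpha$.

**Observation 5.3 (Signed-Update pays for the average variance).** Consider the rule $x_i^+=x_i+(c_i+1)^{-p}\delta$ of [4], where $1/2<p\le1$, the output is the label, and $\delta$ is the mean discrepancy of the $h$ readings. On the lattice instance,
$$
\mathcal E(T)\ge c\,\sigma^2n^{\alpha/D}\,T^{-p}\qquad\text{for all }T\ge C.
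$$

The proof is in Appendix D.

### 5.3 Examples and scope

Constant relative error corresponds to $\alpha=2$. On the line, radius cooling then reduces the time for constant accuracy from $\Omega(n^2)$ to $\widetilde\Theta(n)$. The same reduction occurs in the plane with $\alpha=4$. For the affine law used as an example in [4], we have $\alpha=1$, and no protocol improves on $n/\varepsilon^2$ by more than a logarithmic factor.

Our guarantees are mean-square bounds for each pair, and the upper bounds do not cover a single reading with no quality indicator. The lower bounds use the constant-factor slack in (P2). If a smooth variance law were known exactly, the size of the errors would itself carry information about distance [15].

## 6 Conclusion and open directions

With a constant number of readings per interaction, the average pair variance no longer determines the localisation time once $\alpha>D$. For evenly spread agents with $\alpha\le2D$, the population is limited, up to logarithms, only by the information that each agent collects about itself. On the line a collective bottleneck appears at $\alpha=2$ and stops growing at $\alpha=3$. Protocols that transmit only noisy labels attain all four regimes.

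For $D\ge2$ and $\alpha>2D$, our upper and lower bounds do not match. It also remains open whether a single reading per interaction suffices, and whether one protocol can be optimal for every individual geometry.

## AI Disclosure

This paper, including its proofs, was produced by Claude, an AI system made by Anthropic. It has not been checked by a human referee.

## Appendix A. Auxiliary probabilistic tools

**Proof of Lemma 2.1.** Freedman's inequality [16] states that a martingale started at zero, with increments bounded by 1 and total conditional variance at most $v$, reaches absolute value $a$ with probability at most $2\exp(-a^2/(2v+2a/3))$. Apply it to $c_i(t)-t/n$ with $v=2k_e$ and $a=N_e/2$. A union bound gives part 1.

On $A_e$, all agents finish epoch $e$ by interaction $n(k_e+N_e)\le2nk_e$, and until then any two counters differ by less than $N_e$. When one agent is in the middle third of a stage, every other agent is therefore in that stage. In particular, no sample of epoch $e$ is taken before all agents have entered it.

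Responders and errors can be drawn in advance, independently for each agent and counter value, and independently of the initiator sequence. This gives part 2.

For part 3, all counters at time $T$ exceed $k_e$ and are less than $k_{e+1}+\frac32N_{e+1}<k_{e+2}$. ∎

**Proof of Lemma 2.2.** Let $W'$ be $W$ with at most two specified terms removed. Then $1+W'\ge\max\{1,W/2\}$. The Chernoff bound gives $\mathbb P(W<\mu/2)\le\exp(-\mu/8)\le35/\mu^2$. Hence
$$
\mathbb E(1+W')^{-2}\le\frac{16+35}{\mu^2}\le\frac{64}{\mu^2},\qquad
\mathbb E(1+W')^{-1}\le\frac8\mu .
$$
In each term that follows, we remove from the denominator the samples that occur in the numerator. Numerator and denominator are then independent.

This proves part 1. It also proves part 3, because the errors are independent and centred given the responders and weights.

For part 2 we may assume $\mu\ge1$, since the left side is at most 1. We have
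$$
\sum_rP(i,r)^2=\frac{1+\sum_t\omega_t^2+\sum_{t\ne t'}\omega_t\omega_{t'}\mathbf 1\{r_t=r_{t'}\}}{(1+W)^2}.
$$
The three parts of the numerator have expectations at most $1$, $\mu$ and $\lambda\mu$. ∎

**Proof of Lemma 2.3.** A new translation error is a convex combination of earlier ones, plus a vector of norm at most the sum of $|\eta|$ over the samples of that stage. Outputs are averages of labels. Each error is used at most once, so the diameter is at most $\Delta$ plus the sum of $|\eta|$ over the first $t$ interactions. Minkowski's inequality completes the proof. ∎

## Appendix B. Analysis of Sweep

**Proof of Lemma 3.2.** By (3), agent $i$ has $\mu\ge\lambda m_i(\beta)/4$. By Lemma 2.2, every off-diagonal entry of $\bar P=\mathbb EP$ is therefore at most $b=32/m(\beta)$.

For $i\ne j$, independence of the rows gives
$$
\mathbb E\sum_rP(i,r)P(j,r)=\bar P(i,j)\bar P(j,j)+\sum_{r\ne j}\bar P(i,r)\bar P(j,r)\le2b.
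$$
Expand $\|\pi P\|_2^2=\sum_{i,j}\pi(i)\pi(j)\sum_rP(i,r)P(j,r)$ and use part 2 of Lemma 2.2 for the terms with $i=j$. This proves the first inequality.

Since $q\beta/(\beta+q)\le\min\{\beta,q_{\max}\}$, inequality (3) also gives
$$
N\,\mathbb E[\omega_1^2q_{ir_1}]\le10\lambda\,m_i(\beta)\min\{\beta,q_{\max}\}.
$$
Part 3 of Lemma 2.2 now proves the second inequality. All these bounds remain valid for unit weights. ∎

We prove Theorem 3.1 in three steps. In the first two, fix an epoch $e$ and condition on an initiator sequence in $A_e$. Write $N=N_e$ and assume
$$
2^{-J}\le q_{\min},\qquad q_{\max}\le2^J,\qquad Nm_0\ge16C_0n. \tag{4}
$$

Index the stages, in order of execution, by $j=2J,\dots,-J$. Thus $\beta_j=\infty$ for $j>J$ and $\beta_j=2^j$ otherwise. Fix an agent $i$. Let $\pi_{-J}$ be the point mass at $i$, and put $\pi_{j+1}=\pi_jP_j$. If $Y^e$ denotes the translation errors at the end of epoch $e$, then
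$$
Y_i^e=\pi_{2J+1}Y^{e-1}+Z_i,\qquad Z_i=\sum_j\pi_j\xi_j . \tag{5}
$$

### B.1 Noise accumulated in one epoch

Let $a_j=\mathbb E\|\pi_j\|_2^2\le1$, and let $\nu_j$ be the noise bound of Lemma 3.2 for stage $j$. Given all responders and weights, the errors are independent and centred. Moreover, $\pi_j$ is independent of stage $j$. Hence
$$
\mathbb E|Z_i|^2\le\sum_ja_j\nu_j .
$$

We use three properties of $m(\cdot)$, all immediate from its definition and (4):

- $m(\beta)\ge m/2$ whenever $\beta\ge Q(m)$;
- $m(\beta_j)\le m(\beta_{j+1})\le2m(\beta_j)$;
- $\beta/m(\beta)$ is nondecreasing in $\beta$.

Let $j_0=\lceil\log_2Q(m_0)\rceil$, which lies in $[-J,J]$. For $j\ge j_0$ we have $m(\beta_j)\ge m_0/2$. Lemma 3.2 and (4) then give $a_{j+1}\le C_0/m(\beta_j)+a_j/8$. Induction, using the second property, yields
$$
a_j\le\frac{4C_0}{m(\beta_j)}+8^{-(j-j_0)}\qquad(j\ge j_0). \tag{6}
$$

Put $\nu_*=4C_0nQ(m_0)/(Nm_0)$. For $j<j_0$ we have $\beta_j<Q(m_0)$, so the first and third properties give $\nu_j\le\nu_*$. For $j\ge j_0$ we have $\min\{\beta_j,q_{\max}\}\le2^{j-j_0+1}Q(m_0)$, so $\nu_j\le2^{j-j_0}\nu_*$. The stages below $j_0$ and the geometric term in (6) thus contribute at most $(2J+2)\nu_*$ in total.

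It remains to bound $\nu_j/m(\beta_j)$ for $j\ge j_0$. Let $m\ge m_0$ be the largest index with $Q(m)\le\beta_j$, and let $m'=\min\{m+1,n-1\}$. Then $\min\{\beta_j,q_{\max}\}\le Q(m')$ and $m(\beta_j)\ge m'/4$. Hence
$$
\frac{\nu_j}{m(\beta_j)}\le\frac{16C_0n}{N}\cdot\frac{Q(m')}{m'^2}.
$$
Summing over the $3J+1$ stages gives
$$
\mathbb E|Z_i|^2\le C\,\frac{Jn}{N}\,\Psi(m_0). \tag{7}
$$

### B.2 Forgetting the starting labels

For a vector $y$ with mean $\bar y$, put $z_i=y_i-\bar y$ and $V(y)=\sum_i|z_i|^2$. In a stage with unit weights,
$$
(Py)_i-\bar y=\frac{z_i+\sum_tz_{r_t}}{N+1}.
$$
The expectation of this quantity is $z_i(1-\lambda)/(N+1)$, which has norm at most $|z_i|/2$ because $n\ge3$. Its variances, summed over $i$, are at most $NV(y)/(N+1)^2\le V(y)/4$. Thus $\mathbb EV(Py)\le V(y)/2$.

Consequently $U=P_{J+1}\cdots P_{2J}Y^{e-1}$ satisfies $\mathbb EV(U)\le2^{-J}\,\mathbb EV(Y^{e-1})$. For every agent, the first term in (5) is a convex combination of entries of $U$. Two such combinations differ by at most $\sqrt{2V(U)}$. With (7) and Lemma 2.3 we obtain, for all agents $i$ and $i'$,
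$$
\mathbb E|Y^e_i-Y^e_{i'}|^2\le E_e:=C\,\frac{e^2n}{2^e}\,\Psi(m_0)+C\,2^{-e^2}n\big(\Delta+2nk_e\sqrt{q_{\max}}\big)^2. \tag{8}
$$

### B.3 Completion of the proof of Theorem 3.1

Condition on an initiator sequence in $A_e\cap A_{e+1}$. If (4) holds in epoch $e$, it also holds in epoch $e+1$. In (5) for epoch $e+1$, the probability vector is independent of $Y^e$. Jensen's inequality, (7) and (8) therefore give
$$
\mathbb E|Y^{e+1}_i-Y^e_{i'}|^2\le CE_e\qquad\text{for all }i,i'. \tag{9}
$$

Given $T$, choose $e$ as in part 3 of Lemma 2.1. Since $k_e=\Theta(e^22^e)$, we have $e=\Theta(\ln T)$ and $2^e=\Theta(T/\ln^2T)$. By taking the constant in the theorem large, we make $e^2$ exceed any prescribed multiple of $\ln(\Gamma T)$ and ensure (4).

The initiator sequence determines which of the two epochs supplies each output. We may therefore use (8) and (9) on $A_e\cap A_{e+1}$, and Lemma 2.3 on its complement. This gives
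$$
\mathcal E(T)\le CE_e+4n\exp(-c\,2^e/e^2)\big(\Delta+nT\sqrt{q_{\max}}\big)^2 .
$$
The last term and the second term of $E_e$ are each at most $q_{\min}/T\le n\Psi(m_0)/T$. The first term of $E_e$ gives the stated bound.

For stabilisation, fix the instance and take $m_0=n-1$. Condition (4) holds for all large $e$, and both $\sum_e\mathbb P(A_e^c)$ and $\sum_e\sqrt{E_e}$ are finite. By Borel–Cantelli and (9), $\sum_e|Y_i^{e+1}-Y_{i'}^e|$ is finite with probability 1 for all $i,i'$. The sequences $Y^e_i$ therefore converge to a common limit. ∎

## Appendix C. Analysis of Relay

Number the agents from left to right. Fix an epoch $e$, condition on an initiator sequence in $A_e$, and assume that $\lambda=N_e/(n-1)$ exceeds a large constant.

### C.1 The anchor

By (P1), (P2) and (3), a pair whose indices differ by $l$ has $\mathbb E\omega^\circ=\Theta(l^{-\alpha})$. Given the pair, the side guess is independent of $(\eta,\hat q)$. It is wrong with probability at most $1/2$. Since $\sigma\le1$, the Gaussian tail bound shows that this probability is also at most $\exp(-ch'l^{2-\alpha})$.

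There are thus constants $c_1,C_1$, independent of $h'$, such that in one stage
$$
c_1\lambda\le\mathbb E\sum\omega^\circ\le C_1\lambda\quad\text{for every agent},\qquad
\mu_i=\mathbb E\sum\omega\ge c_1\lambda\quad\text{for }i>1.
$$
A responder $l$ places to the right has
$$
\mathbb E\omega\le b_l:=Cl^{-\alpha}\exp(-ch'l^{2-\alpha}).
$$
By dominated convergence, $\sum_{l\ge1}lb_l\to0$ as $h'\to\infty$. Put $\kappa=c_1/(4C_1)$ and fix $h'$ so that
$$
\sum_{l\ge1}lb_l\le\min\{\kappa c_1/4,\ c_1/80\}. \tag{10}
$$

By Chernoff bounds, the following all hold except with probability $3n\exp(-c\lambda)$:

- every agent has $c_1\lambda/2\le\sum\omega^\circ\le2C_1\lambda$;
- every agent $i>1$ has $\sum\omega\ge c_1\lambda/2$;
- agent 1 has $\sum\omega<\kappa c_1\lambda/2$.

Agent 1 is then the only anchor. We condition on this outcome, which is independent of the later samples.

### C.2 The mean update

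For $i>1$, a stage acts as $y^+_i=(Ry)_i+\xi_i/2$, where $R=(I+P)/2$. By (3), $N_e\,\mathbb E[\omega_1^2q_{ir_1}]\le C\sigma^2\lambda$. Lemma 2.2 then gives
$$
\mathbb E(\xi_i/2)^2\le\nu:=C\sigma^2/\lambda .
$$

Let $B$ be the restriction of $\mathbb ER$ to the agents $2,\dots,n$. It is the transition matrix of a Markov chain killed on reaching agent 1.

**Lemma C.1 (Bounded occupation).** There is a constant $g$ such that, for all $i,x>1$ and $u\ge0$,
$$
\sum_{v\ge0}B^v(i,x)\le g,\qquad \sum_{x'}B^u(i,x')\le2\exp(-cu/n).
$$

*Proof.* By Lemma 2.2, the chain leaves its current agent with probability at least $\frac12(1-8/\mu_i)\ge\frac14$. It moves $l$ places to the right with probability at most $b'_l=4b_l/c_1$. By (10), $\sum_llb_l'\le1/20$, so it moves left with probability at least $1/5$.

Each step is therefore stochastically dominated by a variable $X$ that equals $-1$ with probability $1/5$, equals $l\ge1$ with probability $b_l'$, and equals zero otherwise. The law of $X$ does not depend on $n$, and $\mathbb EX<0$.

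By the strong law, a random walk with steps $X$ has a finite supremum. Starting it with sufficiently many steps equal to $-1$ shows that, with some constant probability $1/g$, all its partial sums are negative. Hence the chain started at $x$ never returns to $x$ with probability at least $1/g$. This proves the first bound.

The expected lifetime is then at most $gn$ from every starting point. By Markov's inequality, the chain survives each block of $\lceil2gn\rceil$ steps with probability at most $1/2$. This proves the second bound. ∎

### C.3 The time average

Let $w_s(x)=y_x-y_1$ after $s$ of the $2S$ updating stages, so that $w_s(1)=0$. Write $\mathbb E_s$ for expectation given the state at that point, and define
$$
w_{s+1}=Bw_s+M_s,\qquad
H_s(x)=\tfrac12\sum_r\mathbb ER(x,r)\,\big(w_s(r)-w_s(x)\big)^2 .
$$
The coordinates of $M_s$ are conditionally independent and centred.

For any vector $w$, the bound $R(x,x)\ge1/2$ implies
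$$
\big((Rw)(x)-w(x)\big)^2\ \le\ \tfrac12\sum_rR(x,r)\big(w(r)-w(x)\big)^2\ \le\ (Rw^2)(x)-(Rw)(x)^2 .
$$
The first inequality is Cauchy–Schwarz. For the second, write the right side as $\frac12\sum_{r,r'}R(x,r)R(x,r')(w(r)-w(r'))^2$ and keep the terms with $r=x$ or $r'=x$. Adding the centred noise gives
$$
\mathbb E_sM_s(x)^2\le H_s(x)+\nu, \tag{11}
$$
$$
\mathbb E_sw_{s+1}(x)^2\le(Bw_s^2)(x)-H_s(x)+\nu. \tag{12}
$$

Fix $i>1$. Its output error relative to agent 1 is $Z/S$, where
$$
Z=\sum_{u=S+1}^{2S}w_u(i)=\sum_{u=S+1}^{2S}(B^uw_0)(i)+\sum_{s=0}^{2S-1}\sum_{x>1}f_s(x)M_s(x)
$$
and
$$
f_s(x)=\sum_{\max\{S,s\}<u\le2S}B^{u-s-1}(i,x).
$$
Lemma C.1 gives $0\le f_s(x)\le g$ and $\sum_{s,x}f_s(x)\le gnS$.

Put $L=\max_x\mathbb Ew_0(x)^2$ and $\tau=\min\{1,2\exp(-cS/n)\}$. Orthogonality and (11) yield
$$
\mathbb EZ^2\le S^2\tau L+g\sum_{s,x}f_s(x)\big(\mathbb EH_s(x)+\nu\big).
$$
Since $B$ is nonnegative, we may also iterate (12) and sum over $u$. This gives
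$$
0\le\sum_{u=S+1}^{2S}\mathbb Ew_u(i)^2\le S\tau L+\sum_{s,x}f_s(x)\big(\nu-\mathbb EH_s(x)\big).
$$
Thus $\sum_{s,x}f_s(x)\,\mathbb EH_s(x)\le S\tau L+gnS\nu$, and
$$
\mathbb E(Z/S)^2\le\frac{2g^2n\nu}{S}+(1+g)\tau L\le C\,\frac{\sigma^2n^2}{N_eS}+C\tau L. \tag{13}
$$

### C.4 Completion of the proof of Theorem 4.1

Choose $e$ as in part 3 of Lemma 2.1. Here $k_e$, $N_eS$ and $T$ all have order $e^24^e$, and $e=\Theta(\ln T)$. If $T\ge Cn^2\ln^4n$ with $C$ large, then $S/n$ exceeds any prescribed multiple of $\ln T$, and $\lambda\ge e^2$.

Call an epoch *good* if its synchronisation event holds and agent 1 is its only anchor. By Lemma 2.1 and Section C.1, epochs $e$ and $e+1$ are both good except with probability $Cn\exp(-ce^2)$. The label of agent 1 is then the same in both, and (13) bounds every output error relative to it.

By Lemma 2.3, $L$ and the mean-square error on the exceptional event are at most $T^{O(1)}$. Since $\sigma\ge n^{-K}$, both $\tau L$ and the contribution of the exceptional event are at most $\sigma^2n^2/T$. The first term of (13) gives the stated rate.

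For a fixed instance, the probabilities of bad epochs are summable, and so are the square roots of the bounds (13). With probability 1, the label of agent 1 is therefore eventually constant, and every $o_i-p_i$ converges to its translation error. ∎

## Appendix D. Lower bounds

We use Le Cam's two-point method [17].

**Lemma D.1 (Two instances).** Consider two instances with exact communication and zero initial labels, in which the displacements of some pair differ by a vector of norm $a$. Let $F$ be an event that depends only on the schedule and has probability at least $1/2$. Suppose that, given any schedule in $F$, the two histories have Kullback–Leibler divergence at most $1/2$. Then every protocol has $\mathcal E(T)\ge a^2/16$ on one of the instances.

*Proof.* Given a schedule in $F$, Pinsker's inequality shows that the two laws share mass at least $1/2$. For any estimate, the squared errors with respect to the two displacements sum to at least $a^2/2$. The two mean-square errors therefore sum to at least $a^2/8$. ∎

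Suppose that an interacting pair has the same variance $q$ in both instances and, on the line, the same order. If its displacements differ by $v$, then that interaction contributes $hD|v|^2/(2q)$ to the divergence.

### D.1 Proof of Theorem 5.1

The lattice instance satisfies (P1) for large $K$. Since $\varphi$ has at most three terms, it suffices to prove the bound for each term.

**Moving one agent.** Let agent 1 be at the origin. Its $m$-th nearest partner is at distance $\Theta(m^{1/D})$. Call its $m_0=\lfloor n/(16T)\rfloor$ nearest partners *near* and the others *far*. The closest far partner is at distance $d_*=\Theta(\rho)$.

Agent 1 meets a given partner at most $4T/n$ times in expectation. It therefore meets some near partner with probability at most $1/4$. The sum of $1/q$ over its interactions with far partners has expectation at most
$$
I=\frac{CT}{\sigma^2n}\sum_{m=m_0+1}^{n-1}m^{-\alpha/D}.
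$$
Let $F$ be the event that agent 1 meets no near partner and that this sum is at most $4I$. Then $\mathbb P(F)\ge1/2$.

Put $a_0=\min\{d_*/2,(4hDI)^{-1/2}\}$. Choose $a\in[a_0/3,a_0]$ that is either at most $1/2$ or an odd multiple of $1/2$. Move agent 1 by $a$ along the first axis. Reset its variances with near partners according to the power law, and keep all other variances.

The moved agent stays at distance at least $1/2$ from the others, and its distances to far partners change by a factor of at most 2. On the line it passes no far partner, and all gaps lie in $[1/2,2]$. The new instance thus satisfies (P1) and (P2) for large $K$.

On $F$ the divergence is at most $2hDa^2I\le1/2$. Lemma D.1 gives $\mathcal E(T)\ge c\min\{\rho^2,1/I\}$, and
$$
\frac1I\ge c\sigma^2\cdot
\begin{cases}
n^{\alpha/D}/T, & \alpha<D,\\
n/(T\ln n), & \alpha=D,\\
(n/T)\max\{1,n/T\}^{\alpha/D-1}, & \alpha>D.
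\end{cases}
$$
This covers every term of $\varphi$ except the last one in the case $\alpha>D=1$.

**Stretching the line.** Let $D=1$. Multiply all positions by $1+s$, where $0<s\le1$, and keep all variances. The result is a power-law instance with the same order of agents.

A fraction at most $2/n$ of the ordered pairs lie at any given distance. The sum of $d^2/q$ over all interactions therefore has expectation at most
$$
I'=\frac{2T}{\sigma^2}\sum_{d=1}^nd^{2-\alpha}.
$$
Let $F$ be the event that this sum is at most $4I'$, and take $s^2=\min\{1,1/(4hI')\}$. On $F$ the divergence is at most $1/2$.

The displacement between the two extreme agents changes by $s(n-1)$. Lemma D.1 gives $\mathcal E(T)\ge c\min\{n^2,n^2/I'\}$. The sum over $d$ is $O(n^{3-\alpha})$ for $\alpha<3$, is $O(\ln n)$ for $\alpha=3$, and is bounded for $\alpha>3$. Since $n\ge\rho$, this gives the remaining term. ∎

### D.2 Proof of Observation 5.3

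Fix two agents $i\ne j$, and consider the window formed by the last $\lfloor nT^p/100\rfloor$ interactions before time $T$. For $T\ge C$, Chebyshev's inequality shows that the initiator sequence has the following properties with probability at least $1/2$:

- both counters lie in $[T/2,2T-1]$ throughout the window;
- each of the two agents initiates between $T^p/200$ and $T^p/50$ times in the window.

The gains used by each of these agents in the window then sum to at most $1/25$.

Condition on such a schedule. At any moment of the window, the final value of $y_i$ is a convex combination of the current translation errors plus later noise. This combination gives weight at least $24/25$ to agent $i$. Likewise, the combination for $y_j$ gives weight at least $24/25$ to agent $j$, and hence at most $1/25$ to agent $i$.

An error received by $i$ in the window with gain $\gamma\ge(2T)^{-p}$ thus has coefficient at least $\gamma/2$ in the final difference $y_i-y_j$. The errors are independent and centred, so their contributions to the mean square add.

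The responders of $i$ are uniform given the initiator sequence, and the average of $q_{ir}$ over $r$ is at least $c\sigma^2n^{\alpha/D}$. Therefore
$$
\mathcal E(T)\ge\frac12\cdot\frac{T^p}{200}\cdot\frac{(2T)^{-2p}}{4h}\cdot c\sigma^2n^{\alpha/D},
$$
which is the claimed bound. ∎
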